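# Cascades of Hidden Entries in Protecting Individuals with Different Sensitive Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data owner can defend individuals against association-rule inference by hiding condition entries of other records. An entry hidden for one sensitive value may expose another, and so force more hiding. In this paper we ask how much more it can cost to protect all sensitive values together than to protect each one separately. We assume minimum support zero and a fixed rational confidence threshold $c\in(0,1)$. For $m$ individuals and a fixed number $k\ge3$ of condition attributes, the worst-case factor is $2^{\Theta(m^{(k-2)/(k-1)})}$. The only exception is $k=3$, $c=1/2$, where it is at most polynomial, as it is for $k\le2$. A polynomial-time algorithm attains these upper bounds. For two individuals and growing $k$, the factor is $2^{2^{k\pm O(\log k)}}$. For fixed $k\ge3$ and $c>1/2$, the minimum number of hidden entries is NP-hard to approximate within some fixed power of the table size.

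## 1 Introduction

When a table is published, withholding an individual's sensitive value may not be enough. An adversary can mine a rule that predicts this value from the individual's other attributes. Li, Shirani-Mehr and Yang [1] study how to hide further entries so that no such rule has high confidence. They divide the problem according to the entries that may be hidden. In their case (a), these are the sensitive-attribute entries of the other records. Different sensitive values then do not interact, and each can be handled alone.

Case (b), in which only the condition entries of the other records may be hidden, behaves differently. Removing a record from a pattern lowers the confidence of the rule for its own value and raises the confidence of the rules for other values. The last experiment in [1] observes this effect, but no bound is given for it. We ask how large it can be. *If each sensitive value is cheap to protect, how expensive can it be to protect all of them?*

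Two forces determine the answer. Each repair can force a larger repair elsewhere, which suggests growth exponential in the number of rules. However, the owner can confine a cascade by hiding the same attribute value every time. A long cascade must therefore be able to continue within every value it meets, and this takes many individuals.

For minimum support zero and a fixed rational threshold, our results are as follows. (i) For every fixed number of attributes, we either bound the worst-case cost by a polynomial in the number of individuals or determine it up to a constant factor in the exponent. (ii) We give a polynomial-time algorithm that meets these bounds. (iii) We show that two individuals suffice for a cascade doubly exponential in the number of attributes. (iv) We use cascades to prove hardness of approximation for three or more attributes and thresholds above $1/2$.

### 1.1 Related Work

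*Hiding entries and rules* [1–3]: The closest work is [1], whose algorithm for case (b) has no stated guarantee. Its extension to several sensitive values is in a technical report that we have not seen. Other methods hide sensitive entries [2] or prescribed rules [3].

*Bounding confidence by suppression* [4, 5]: The $\rho$-uncertainty model imposes a similar requirement on transaction data, and [5] enforces it by deleting individual occurrences of items. Recursive hiding also arises with data dependencies [6]. We know of no earlier worst-case comparison of joint and separate protection under confidence bounds.

*Sensitivity of integer programs* [7–9]: The general theorems of Cook et al. [7] and of Eisenbrand and Weismantel [8] give bounds exponential in the number of constraints, and in general this is necessary [9]. Our Lemma 1 is a version of the argument in [7], and chains with geometric growth are standard in lower bounds such as [9]. Our problem differs in two ways. (1) For fixed $k$ it can have $\Theta(m)$ constraints, yet the true exponent is a smaller power of $m$. We obtain it by combining confinement with the familiar split into frequent and rare values, used for example in [10]. (2) The owner chooses which entry of a record to hide and can thus escape from a simple chain. Our lower bounds must defeat every such choice.

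## 2 Data-Privacy Framework

### 2.1 Safe Partial Tables

We use case (b) of [1], with $minsupp=0$ and $minconf=c=u/w$ for fixed integers $0<u<w$. A table has $N$ records, $k$ condition attributes and one sensitive attribute. The value that a record shows in the sensitive attribute is its *label*. There are $m$ *sensitive records*, whose real values are replaced by the label NULL.

An *item* is a condition attribute together with a value. A *pattern* is a nonempty set of items on distinct attributes, and it is *full* if it has $k$ items. A record *has* a pattern $P$ if it shows all its items, and *loses* $P$ when one of them is hidden. Let $supp(P)$ count the records that have $P$, and let $supp(P\cup\{s\})$ count those among them with label $s$. As in the example of [1], sensitive records count only in the former.

A rule $P\to s$ is *protected* if some sensitive record has $P$ and real value $s$. We then also call $P$ a protected pattern, and $s$ a protected label of $P$. The *excess* of the rule is

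$$w\cdot supp(P\cup\{s\})-u\cdot supp(P).$$

Each record contributes $w-u$, $-u$ or $0$ to it. The rule is *safe* if its excess is at most zero, which means that its confidence does not exceed $c$. A *partial table* is obtained by hiding condition entries of nonsensitive records. It is safe if all protected rules are safe.

### 2.2 The Cascade Factor

Let $OPT$ be the minimum number of hidden entries in a safe partial table. Let $OPT_s$ be the minimum when only the protected rules for the value $s$ have to be safe.

**Definition 1.** *The cascade factor of an unsafe table is $OPT/\sum_s OPT_s$. Its supremum over all such tables with $k$ condition attributes and at most $m$ sensitive records is $F_c(k,m)$.*

There is no restriction on $N$ or on the attribute domains. Hiding one entry lowers an excess by less than $w$. Hence the largest excess $V$ of a protected rule satisfies

$$V\le w\max_s OPT_s\le w\cdot OPT. \tag{1}$$

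## 3 Complexity Results

Constants may depend on $c$. In Theorems 1 and 3 they may also depend on $k$.

**Theorem 1.** *Fix $k$ and a rational $c\in(0,1)$, and let $m\to\infty$.*

1. *If $k\ge3$ and $(k,c)\ne(3,1/2)$, then $F_c(k,m)=2^{\Theta(m^{(k-2)/(k-1)})}$.*
2. *Otherwise, $F_c(k,m)\le m^{O(1)}$.*

*In both cases a polynomial-time algorithm attains the upper bound, and the same bound holds for its approximation ratio.*

**Theorem 2.** *Fix a rational $c\in(0,1)$. As $k\to\infty$,*

$$2^{2^k/k^{O(1)}}\le F_c(k,2)\le 2^{O(k2^k)}.$$

*The lower bound holds with binary condition attributes, in tables where one individual is already safe and the other can be made safe by hiding one entry.*

**Theorem 3.** *Fix $k\ge3$ and a rational $c\in(1/2,1)$, and put $\theta=c/(1-c)$. For every constant $0<\delta<\log\theta/\log(2\theta)$, it is NP-hard to approximate $OPT$ within $N^\delta$, even if the sensitive records have only four different real values.*

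Thus the cascade factor with three attributes is $2^{\Theta(\sqrt m)}$ on both sides of $c=1/2$, but at most polynomial at $c=1/2$. For the threshold $0.6$ used in the experiments of [1], Theorem 3 allows $\delta=0.36$. The tables in the lower bounds are necessarily large, since $OPT\le kN$.

We prove the upper bounds in Section 4, the lower bounds in Section 5, and Theorem 3 in Section 6.

## 4 Computing a Safe Partial Table

In this section we keep the set of protected rules fixed and allow condition entries of sensitive records to be hidden as well. We restore those entries at the end. This can only lower the excesses.

### 4.1 Bundling Records

**Lemma 1.** *Consider a finite multiset of vectors in $\mathbb Z^R$, of at most $J$ distinct kinds, each of Euclidean norm at most $D$, where $D\ge1$. Suppose every coordinate of their sum is at most a positive integer $V$. Put $B=(R+1)D^R$. In polynomial time we can discard at most $B(J+R+RV)$ vectors and split the rest into bundles of at most $B$ vectors, each with a coordinatewise nonpositive sum.*

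*Proof.* Add $V$ dummy copies of $-e_i$ for each coordinate $i$. Let $A$ have a column for each kind of vector, counting dummies separately, and let $z$ list the multiplicities. Then $z$ lies in the cone $\{x\ge0:Ax\le0\}$.

Consider an extreme ray of this cone with support of size $\ell$. Restricted to its support, it spans the kernel of an $(\ell-1)\times\ell$ submatrix formed by independent tight rows. So $\ell\le R+1$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $D^R$.

By Carathéodory's theorem, $z=\sum_i\lambda_i y_i$ for at most $J+R$ such generators $y_i$, with $\lambda_i\ge0$. This decomposition can be computed in polynomial time [11]. Form $\lfloor\lambda_i\rfloor$ bundles of composition $y_i$. Discard the at most $B(J+R)$ vectors left over, and the at most $RV$ bundles that contain a dummy. ∎

**Two Individuals:** There are $R\le2^{k+1}$ protected rules. Represent each record by its contributions to their excesses, so that $D=w\sqrt R$ and $J=3^R$ are valid bounds. Apply Lemma 1 and hide all condition entries of the discarded records. This hides $2^{O(k2^k)}V$ entries, and (1) gives the upper bound of Theorem 2.

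### 4.2 Hiding One Item

Now fix $k$. Hiding occurrences of an item $a$ affects only the patterns that contain $a$.

**Lemma 2.** *Let $\mathcal F$ be a family of protected patterns containing $a$, of which $n$ are not full. Suppose their protected rules currently have excess at most $V$, where $V\ge1$. In polynomial time we can make these rules safe by hiding $a$ in $2^{O(n)}m^{O(1)}V$ records. If $(k,c)=(3,1/2)$, then $m^{O(1)}V$ records suffice.*

*Proof.* We consider only records that show $a$. To discard a record is to hide $a$ in it.

First we reduce each $P\in\mathcal F$ to $O(1)$ constraints. A protected label that occurs in more than $(c/2)\,supp(P)$ of the records having $P$ forms a class by itself. Merge the other protected labels greedily, closing a class as soon as it exceeds this count. There are at most $2/c+1$ classes, and each merged class has at most $c\cdot supp(P)$ records. Treated as a single label, every class has excess at most $V$. It suffices to make all class excesses nonpositive.

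There are at most $m$ full patterns in $\mathcal F$, and no record has two of them. Apply Lemma 1 to the records having each of them, with one coordinate per class. Here $R,J,D=O(1)$. We discard $O(mV)$ records in total and obtain bundles of size $O(1)$. Each record that has none of these patterns becomes a bundle by itself. From now on we discard only whole bundles, so the full patterns stay safe.

The classes of the other $n$ patterns now have excess $O(mV)$. A bundle's contributions to them form a vector of dimension $O(n)$ with $O(1)$ nonzero entries, each of size $O(1)$. So $D=O(1)$ and $J$ is polynomial in $n$. If $n>0$, a second application of Lemma 1 discards $2^{O(n)}mV$ bundles. This proves the first claim.

Now let $k=3$, $u=1$ and $w=2$. For each full pattern in $\mathcal F$, form as many disjoint pairs as possible of records that have it and differ in label. The unpaired records share one label. If there are at least two of them, every pair contains that label, by maximality. So if the label is protected for this pattern, there are at most $V$ unpaired records, and we discard them. The pairs and all remaining single records are our bundles. Discarding whole bundles again keeps the full patterns safe.

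Next we repeat the proof of Lemma 1, with one row for each of the at most $2m$ protected rules on two-item patterns of $\mathcal F$. There are $m^{O(1)}$ kinds of bundle. As dummies we use, for each such pattern, $O(mV)$ single records with label NULL that contribute only to its rules. We claim that every extreme ray has an integer generator with entries at most 4.

Suppose two rules $P\to s$ and $P\to s'$ are tight on the ray. Then every record in its support that has $P$ carries $s$ or $s'$, so the two rows are negatives of each other on the support. Hence one tight row per pattern suffices to determine the ray. In this submatrix a column has at most two nonzero entries, since a bundle has at most two two-item patterns containing $a$. These entries are $\pm1$ for a single record and $-2$ for a pair. Halve the columns of the pairs. In an integer matrix whose columns have $\ell_1$-norm at most 2, every nonzero kernel vector of minimal support can be scaled to have entries in $\{0,\pm1,\pm2\}$ [12, Theorem 3.10]. Undoing the halving proves the claim.

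We therefore discard $m^{O(1)}V$ records and obtain bundles of size $m^{O(1)}$, each safe for the two-item and full patterns of $\mathcal F$. If $\{a\}\in\mathcal F$, apply Lemma 1 once more, to these bundles and the classes of $\{a\}$. This time $R=O(1)$, while $D$ and $J$ are $m^{O(1)}$. ∎

### 4.3 Algorithm

If $k\le2$ or $(k,c)=(3,1/2)$, apply Lemma 2 in turn to each of the at most $km$ items of the sensitive records, taking all protected patterns that contain the item. For $k\le2$ we have $n\le1$. Each call leaves every rule that it affects safe, so the original bound $V$ holds for all later calls. We hide $m^{O(1)}V$ entries.

Otherwise put $\alpha=(k-2)/(k-1)$. An item of a sensitive record is *heavy* if it occurs in more than $m^\alpha$ sensitive records, and *light* otherwise. There are at most $km^{1/(k-1)}$ heavy items.

**Hiding Heavy Items.** For each heavy $a$ in turn, apply Lemma 2 to the protected patterns that contain $a$ and consist of heavy items. Such a pattern, if not full, has at most $k-2$ items besides $a$. Thus $n=O(m^\alpha)$. A call leaves each protected rule on heavy items either safe or unchanged, so the bound $V$ again holds for every call. We hide $H\le2^{O(m^\alpha)}V$ entries, after which all these rules are safe.

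**Hiding Light Items.** All excesses are now at most $V'=V+uH$. For each light $a$ in turn, apply Lemma 2 to all protected patterns containing $a$. There are at most $2^km^\alpha$ of them. Every rule that a call affects becomes safe, so $V'$ remains a valid bound, and the final table is safe.

In total we hide $2^{O(m^\alpha)}V$ entries. By (1), this proves the upper bounds and the approximation ratios in Theorem 1.

## 5 Tables with Long Cascades

### 5.1 Relays

**Definition 2.** *A relay of length $L$ is a family of patterns, called nodes, none of which contains another. It is divided into layers $\mathcal P_0,\dots,\mathcal P_L$, with $\mathcal P_0\neq\emptyset$. Each node $P$ has one or two carriers, which are patterns containing $P$. In the last layer they equal $P$. For each $t<L$ there is an integer $b_t\ge1$ such that every $P\in\mathcal P_t$ satisfies:*

- *(R1) The union of its carriers is a pattern, and all nodes in it other than $P$ belong to $\mathcal P_{t+1}$. We call them the successors of $P$.*
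- *(R2) Within each carrier, every item of $P$ belongs to at least $b_t$ successors.*

To build a table on a relay, we give each node $P$ a set $\Sigma(P)$ of $j$ labels, where $jc<1$. Nodes in consecutive layers get disjoint sets, and the rules $P\to s$ for $s\in\Sigma(P)$ will be protected. Put

$$\theta=\frac{jc}{1-jc}.$$

A *copy* of a pattern is a nonsensitive record with its items and with a filler value, used in no node or carrier, in the other attributes. A copy is *neutral* if its label is a fixed value that no sensitive record has. The *own records* of $P$ are the copies of its carriers with labels in $\Sigma(P)$. We call $P$ *tight* if its $j$ rules all have confidence exactly $c$. We call it *closed* if every record that has $P$ and a label in $\Sigma(P)$ is an own record of $P$.

**Lemma 3.** *Consider a safe partial table of a table built on a relay.*

1. *If a tight node $P$ is lost by $d$ records with labels in $\Sigma(P)$ and by $e$ other records, then $d\ge\theta e$.*
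2. *Suppose all nodes outside $\mathcal P_0$ are tight and closed. If a node of $\mathcal P_0$ is lost by one of its own records, then at least $\theta^L\prod_{t<L}b_t$ entries are hidden.*

*Proof.* Let $S$ be the original support of $P$. Adding its $j$ safety conditions gives $jcS-d\le jc(S-d-e)$, which is the first claim.

Let $d_t$ count the own records of nodes in layer $t$ that have lost their node. By (R2), each of them has also lost at least $b_t$ nodes of layer $t+1$, and its label lies outside their label sets. Summing the first claim over that layer gives $d_{t+1}\ge\theta b_td_t$. Finally, $d_0\ge1$, and $d_L$ counts distinct records with a hidden entry. ∎

### 5.2 A Fixed Number of Attributes

For intuition, ignore the attributes and take as layer $t$ the pairs $\{z_i,z_t\}$ with $i<t$. The carrier $\{z_i,z_t,z_{t+1}\}$ has two successors, and no hidden item spares both. This gives about $q$ layers with $O(q^2)$ nodes. In general, a node will hold a counter with $k-2$ digits and one spare item.

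**Lemma 4.** *Fix $k\ge3$, and let $q\ge2$. Let $\mathcal P_0$ be a nonempty set of patterns with $k-1$ items, using at most $q$ values per attribute.*

1. *For $1\le L\le q^{k-2}$, there is a relay of length $L$ starting with $\mathcal P_0$ in which every node before the last layer has exactly two successors.*
2. *If $k\ge4$, there is a relay starting with $\mathcal P_0$ in which $b_t=2$ for $q^{k-2}$ layers.*

*Both relays have $O(q^{k-1})$ nodes. Each node has $k-1$ items and one carrier, and each node outside $\mathcal P_0$ uses a value that does not occur in $\mathcal P_0$.*

*Proof.* Put $h=k-2$. Define words $G_0,G_1,\dots$ of length $h$ as follows. Start with $*\cdots*$, replace the stars by zeros one at a time, and then follow a Gray code through $\mathbb Z_q^h$. The words are distinct, consecutive words differ in one position, and there are at least $q^h$ steps.

A *layout* assigns the roles $1,\dots,h$, *spare* and *free* bijectively to the $k$ attributes. Identify the layouts with the nonzero elements of a cyclic group $\Gamma$ of order $k!+1$. In each attribute introduce new values $(x,\tau)$, with *digit* $x\in\mathbb Z_q$ and *tag* $\tau\in\Gamma^k$. The values in $\mathcal P_0$ get digit $*$ and tag zero.

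The *state* of a pattern that misses only attribute $f$ is the sum of the $f$-th tag components of its values. For $1\le t\le L$, put the pattern in $\mathcal P_t$ if its state is a layout in which $f$ is free and the digits in roles $1,\dots,h$ spell $G_t$. The patterns in $\mathcal P_0$ have state zero. Give each of them any layout in which its missing attribute is free. Each attribute has $O(q)$ values, so there are $O(q^{k-1})$ nodes.

Let $P\in\mathcal P_t$ with $t<L$, and let $G_{t+1}$ differ from $G_t$ in position $i$. The carrier of $P$ fills the free attribute with a new value whose digit is the $i$-th digit of $G_{t+1}$. For each other attribute $f$, the $f$-th component of the new tag lets us choose the state of the carrier with $f$ omitted. These choices are independent, and we make them as follows.

- If the item in role $i$ is omitted, the new item takes role $i$.
- If the spare item is omitted, the new item takes role $i$ and the old item in role $i$ becomes spare.
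- If any other item of $P$ is omitted, the state is zero.

In the first two cases the omitted attribute becomes free and the remaining roles are kept. So $P$ has exactly two successors. They omit different items, which gives (R2) with $b_t=1$.

For the second part, use the whole sequence of words, and enlarge $\Gamma$ so that a nonzero state records a layout and a *phase* in $\{0,1,2,3\}$. A word with a star has one layer, of phase 0. Each word without stars has three consecutive layers: phase 3, then phases 1 and 2 together, then phase 0. The step above leads from phase 0 to the first layer of the next word. Let $x$ and $y$ be the first two digits of a word without stars. In phase $i\in\{1,2\}$, role $i$ holds $x+y$ in place of its true digit. The word is still determined, by subtraction.

A node in phase 3 writes $x+y$ in its free attribute and has three successors. If $x$ is omitted, the new item takes role 1 and the phase is 1. If $y$ is omitted, it takes role 2 and the phase is 2. If the spare item is omitted, it takes role 1, the item $x$ becomes spare, and the phase is 1. Omitting any other old item gives state zero. Every item of the node lies in at least two successors, so $b_t=2$. A node in phase $i\in\{1,2\}$ restores the true digit of role $i$ by the two-successor step, and moves to phase 0. ∎

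**Building the Table.** Take $j=\lceil1/c\rceil-1$. For $c\ge1/2$ we have $j=1$, and for $c<1/2$ we have $jc\ge1-c>1/2$. Thus $\theta>1$ unless $c=1/2$, where $\theta=1$.

Apply Lemma 4 with $\mathcal P_0=\{P_0\}$ a single pattern. Use the first part with $L=q^{k-2}$ if $c\ne1/2$, and the second part if $c=1/2$. Assign two disjoint sets of $j$ labels alternately to the layers. Then proceed in three steps.

1. For each node $P$ and each $s\in\Sigma(P)$, add a sensitive record with the items of $P$ and real value $s$. Its remaining attribute gets a special value that no nonsensitive record uses.
2. Process the nodes layer by layer. At $P$, let $r$ count the records that have $P$ and a label outside $\Sigma(P)$. Add $O(1)$ neutral copies of $P$ so that $M=cr/(1-jc)$ is an integer. Then add $M$ own records for each label in $\Sigma(P)$. At $P_0$, add one extra own record, with label $s_0$ say.
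3. Let $N_0$ be the number of records so far. Add $\lceil N_0/c\rceil$ neutral copies of each nonempty proper subset of a node.

By (R1), no record added after $P$ is processed has $P$. So all nodes other than $P_0$ are tight and closed. A protected pattern that is not a node either contains the special value or is a proper subset of a node. Its rules have confidence zero in the first case, and are safe by Step 3 in the second.

The only unsafe protected rule is therefore $P_0\to s_0$. Hiding one item of $P_0$ in the extra record makes all rules for $s_0$ safe, so $\sum_sOPT_s=1$. In any safe partial table, some own record of $P_0$ must lose it. Lemma 3 gives $OPT\ge2^{\Omega(q^{k-2})}$. There are $O(q^{k-1})$ sensitive records, so we can take $q=\Theta(m^{1/(k-1)})$. This completes the proof of Theorem 1. ∎

### 5.3 Two Individuals

Both sensitive records now have 1 in every condition attribute, and their real values are $s_0$ and $s_1$. The filler is 0, and we identify a protected pattern with a set of attributes. The new difficulty is that patterns strictly containing a node are protected too. We handle them by giving each node two carriers that intersect exactly in the node.

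Let $j=1$, so that $\theta=c/(1-c)$, and put $b=\lceil2/\theta\rceil$.

**Choosing the Nodes.** Let $X_0,\dots,X_L$, with $L=2^n-1$, be a Gray code through the subsets of $n$ *data* attributes. A *position* is a pair $(t,Y)$, where $Y$ is a set of data attributes with $|Y\setminus X_t|\le1$ and $|X_t\setminus Y|\le1$. Each $Y$ occurs in at most $(n+1)^2$ positions, and $O(n^4)$ sets lie within distance 4 of it. So we can greedily color the positions with $n^{O(1)}$ colors such that distinct positions $(t,Y)$ and $(t',Y')$ of the same color satisfy

$$|Y|=|Y'|\quad\text{and}\quad|Y\triangle Y'|>4. \tag{2}$$

Identify the colors with the nonzero elements of a cyclic group $\Gamma$.

Add $2b+2$ *registers*, which are disjoint blocks of $O(\log n)$ attributes. Each can hold a value in $\Gamma^{2b+2}$, the values being encoded as distinct subsets of the block of equal size. If registers $p$ and $p'$ hold $\tau$ and $\tau'$, their *state* is $\tau_{p'}+\tau'_p$. A node of layer $t$ consists of a set $Y$ and the values of exactly two registers, whose state is the color of the position $(t,Y)$.

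If one node contains another, they have the same register values. Their data sets then have equal size, so the nodes are equal. By (2), a node belongs to only one layer. We use $n+O(\log n)$ attributes, so we may take $n=k-O(\log k)$.

**Choosing the Carriers.** Let $P$ have position $(t,Y)$ with $t<L$. The sets $U=X_{t+1}\setminus Y$ and $W=Y\setminus X_{t+1}$ have at most two elements each. Partition them as $U_1\cup U_2$ and $W_1\cup W_2$, with parts of size at most one. For $i,l\in\{1,2\}$ put

$$Y_{il}=(Y\cup U_i)\setminus W_l.$$

Each $(t+1,Y_{il})$ is a position.

Split the $2b$ unused registers into two groups of size $b$, and fill them one at a time. Each new value can set its state with every previously filled register independently. For a register in group $i$ and the $l$-th register of $P$, choose the color of $(t+1,Y_{il})$. For two new registers, choose zero. The carrier $C_i$ consists of $P$, $U_i$ and the values in group $i$. Thus $C_1\cap C_2=P$.

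For each $l$, the carrier $C_i$ contains $b$ nodes with data set $Y_{il}$ and the $l$-th register of $P$. Every element of $Y$ lies in $Y_{i1}$ or $Y_{i2}$, so (R2) holds with $b_t=b$.

To check (R1), take any node in $C_1\cup C_2$. Its state is nonzero, so it has the same register values as $P$ or as one of the nodes just listed. The two data sets then have equal size, and each omits at most two elements of $Y\cup U$. By (2), the two nodes coincide.

**Building the Table.** Give layer $t$ the label $s_{t\bmod2}$, and let $C_1=C_2=P$ in the last layer. Process the nodes layer by layer. At $P$, add at least one neutral copy of $P$ so that the number $r$ of records having $P$ makes $\theta r$ an integer. Then add $\theta r$ own records for each carrier, and $r$ neutral copies of $C_1\cup C_2$. Now $P$ has $2\theta r$ own records and $2r$ others. It is tight and closed, and by (R1) it stays so.

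At one node $P_0\in\mathcal P_0$, delete one neutral copy of $P_0$ and $\lceil\theta\rceil-1$ own records before continuing. The number of its own records then exceeds $\theta$ times the number of others by $\theta-\lceil\theta\rceil+1\in(0,1]$. So $P_0\to s_0$ is unsafe, and one hidden entry repairs it. Finally, for each pattern that contains no node, add enough neutral copies to make both its rules safe.

It remains to check each rule $Q\to s$ in which $Q$ contains a node but is not itself a node with label $s$. Let $P$ be any node with label $s$. Since no node contains another, $Q\not\subseteq P$. So at most one carrier of $P$ contains $Q$. If one does, its at most $\theta r$ own records are offset by the $r$ neutral copies of $C_1\cup C_2$. Summing over $P$ shows that the rule is safe.

Thus $OPT_{s_0}=1$ and $OPT_{s_1}=0$. In a safe partial table some own record of $P_0$ loses it, and Lemma 3 gives $OPT\ge(\theta b)^L\ge2^{2^n-1}$. This completes the proof of Theorem 2. ∎

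## 6 Hardness of Approximation

A relay makes selected entries too expensive to hide, so that they act like the positive entries of [1], which must be published. We use this to prove Theorem 3. Here $j=1$ and $\theta>1$. Put $g=\lceil\theta\rceil$, so that $2\le g<2\theta$.

Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [13]. Given such a formula with $n$ clauses, create a vertex for each clause, each literal occurrence, and each pair of opposite occurrences. Draw edges from each clause to its occurrences, and from each occurrence to the at most two pairs containing it.

Fix an item $a$ of attribute $k$, and one item in each of the attributes $3,\dots,k-1$. The pattern of a vertex consists of these items and the name of the vertex. The name is in attribute 2 for an occurrence, and in attribute 1 otherwise. The pattern of an edge is the union of the patterns of its ends, and its *guard* is this pattern without $a$.

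Apply the first part of Lemma 4, with the vertices and guards as $\mathcal P_0$, with $q=O(n)$, and with $L=\lceil K\log n\rceil$ for a large constant $K$. The only nodes in an edge pattern are its two ends and its guard. Give the occurrence vertices label $s_2$ and the other vertices label $s_3$. Every other node, in layer $t$ say, gets label $s_{t\bmod2}$.

Add one copy of each edge, with the label of its tail. For each non-clause vertex of out-degree $d$, add $g-d$ copies of the vertex with its label. These copies and the outgoing edges are the *cheap* records of a vertex. Now carry out Steps 1–3 of Section 5.2 with two changes. Cheap records count toward the $M$ records with the label of their vertex, and we add enough neutral copies that $M\ge g+3$. Also, the nodes that receive an extra own record are the clause vertices. All other nodes are tight, and all nodes other than vertices are closed.

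A carrier has at most two successors, so the number of own records grows from one layer to the next by a factor of at most $2\theta$, plus $n^{O(1)}$. Hence $N\le n^{O(1)}(2\theta)^L$, where the exponent of $n$ does not depend on $K$.

*If the formula is satisfiable, then $OPT=O(n)$.* Pick one true occurrence in each clause. Hide $a$ in the edge leading to it, in its cheap records, and in the cheap records of the pairs containing it. Each clause vertex loses one record with its label and becomes safe. No pair contains two picked occurrences. So each other affected vertex loses $g\ge\theta$ records with its label and only one other record, and it stays safe. Guards and later layers are unaffected, and smaller patterns stay safe by Step 3.

*If $OPT<\theta^L$, then the formula is satisfiable.* Take an optimal partial table. By Lemma 3, no node of $\mathcal P_0$ is lost by an own record. Guards are tight and closed, so no record loses a guard. An edge record can therefore lose only the item $a$, and it then loses both its ends. Call such an edge *cut*.

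Each clause vertex starts unsafe, so one of its edges is cut. Suppose a non-clause vertex has $e\ge1$ incoming cut edges. By Lemma 3, it is lost by at least $\theta e$ of its $g$ cheap records. Since $g=\lceil\theta\rceil<2\theta$, we get $e=1$, and all its outgoing edges are cut. The cut edges thus select an occurrence in every clause and never select two opposite occurrences. This gives a satisfying assignment.

The gap between the two cases is $\Omega(\theta^L/n)$. Since $(2\theta)^\delta<\theta$, it exceeds $N^\delta$ when $K$ is large enough. The reduction takes polynomial time, which proves Theorem 3. ∎

## 7 Conclusions

We asked how much the conflict between sensitive values can cost when only the condition entries of nonsensitive records may be hidden and the minimum support is zero. For fixed $k\ge3$, the worst-case factor is exponential in $m^{(k-2)/(k-1)}$, apart from the case $k=3$, $c=1/2$. For two individuals it is doubly exponential in $k$. These are worst-case results, and they do not say how often long cascades occur in real data. Two questions remain: the polynomial factor in the exponent of $F_c(k,2)$, and the best power of $N$ in Theorem 3.
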